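# EXCEPTIONAL POINTS AND SHARP ALMOST SURE BOUNDS FOR THE NAIVE ESTIMATOR OF THE FAILURE RATE FUNCTION

Claude

*Autonomous unpublished manuscript*

The naive estimate $r_n$ of a failure rate $r$ is inconsistent at each fixed point. We ask how well it can do at points which depend on the sample. On a compact interval where the density is continuous and positive, we show that with probability one $r_n$ converges nowhere, the largest value of $\liminf r_n/r$ is $1$, and the smallest value of $\limsup r_n/r$ is $1/2$. We find explicitly the Hausdorff dimension of the set where the limit points of $r_n/r$ lie in a given range. When the density is also Hölder continuous, we obtain integral tests for regular boundaries approaching the two extreme values, and the asymptotic distributions of the longest runs beyond them.

*AMS subject classifications.* 60F15, 60J80, 62G05, 62N05.

*Key words and phrases.* Failure rate function, naive estimate, spacings, slow points, Hausdorff dimension, integral test.

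**1. Introduction and summary.** Let $X_1,X_2,\dots$ be independent lifetimes with distribution function $F$, density $f$ and failure rate $r=f/\bar F$, where $\bar F=1-F$. Write $F_n$ for the empirical df of the first $n$ observations, and $X_{(1)}\le\dots\le X_{(n)}$ for their order statistics, with $X_{(0)}=0$. The *naive estimate*, which goes back to Grenander (1956), is

$$r_n(x)=[(n-i+1)(X_{(i)}-X_{(i-1)})]^{-1},\qquad X_{(i-1)}\le x<X_{(i)},$$

with $r_n(x)=0$ for $x\ge X_{(n)}$. We fix a compact interval $K$ of positive length and assume that

(F1) $f$ is continuous and positive on a neighborhood of $K$.

Put $Y_n(x)=r(x)/r_n(x)$. Sethuraman and Singpurwalla (1981, Theorem 1.1) showed that $Y_n(x)$ converges in law to a variable $Y$ with density $ye^{-y}$. They observed that $E(1/Y)=1$ although $EY=2$, and compared this with the interarrival paradox. They then removed the inconsistency by smoothing.

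At a fixed $x$, this limit law and the Hewitt–Savage law give $\liminf r_n(x)=0$ and $\limsup r_n(x)=\infty$ w.p.1. There are, however, uncountably many $x$. Is the unsmoothed estimate consistent *somewhere*, and if not, how near does it come? The answer is governed by the two constants of the paradox.

THEOREM 1.1. *Let* (F1) *hold. The following statements are true with probability one.*

(i) $\displaystyle\max_{x\in K}\ \liminf_{n}\frac{r_n(x)}{r(x)}=1$ *and* $\displaystyle\min_{x\in K}\ \limsup_{n}\frac{r_n(x)}{r(x)}=\frac12$.

(ii) *At no $x\in K$ does $r_n(x)$ have a limit, finite or infinite. In fact $\limsup r_n(x)\ge\rho\liminf r_n(x)$ for every $x\in K$, where $\rho>1$ is the absolute constant in* (3.6). *For some $x$ the two sides are equal, finite and positive.*

(iii) *The set $\{x\in K:\limsup r_n(x)\le r(x)\}$ has Hausdorff dimension $(\sqrt5-1)/2$.*

Numerical evaluation gives $\rho\approx4.17$. Since (i) applies to every subinterval with rational endpoints, the upper envelope of the function $\liminf r_n$ is $r$, and the lower envelope of $\limsup r_n$ is $r/2$.

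In Section 2 we reduce the problem to one about a splitting process. In Section 3 we decide, for all $a$ and $b$ at once, whether the limit points of $Y_n(x)$ lie in $[a,b]$ for some $x$, and we find the dimension of the set of such $x$ (Theorem 3.2). Theorem 1.1 is a consequence.

Section 4 treats the two extreme values when $f$ is Hölder continuous. There are points at which $r_n(x)\ge(1-c/\log n)r(x)$ for all large $n$ if and only if $c>e-1$ (Theorem 4.3). In particular, every $r(x)$ is underestimated infinitely often. Nevertheless, starting from sample size $n$, some $r(x)$ is overestimated without interruption up to a sample size exponential in $n$. The exponent has a Fréchet limit law (Theorem 4.4).

Dabrowski, Ivanoff and Kulik (2006) gave fixed-point limit laws for the analogous density estimates. Devroye (1981) and Deheuvels (1982) studied the almost sure behavior of maximal spacings. Hawkes (1981) found the dimension of sets of points whose spacing is *infinitely often* unusually large, whereas our conditions are imposed for *all* large $n$. A condition of the latter kind, on the distance to the nearest observation, was considered by Koivusalo, Liao and Persson (2021) and by Hu, Li and Wang (2026), who obtained upper and lower bounds for the dimension.

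The work closest to Section 3 is that of Krell (2008), whose additive martingale and second moment method we follow. She treated homogeneous fragmentations, in which the rate of splitting does not depend on length, and left out the critical case. Sample spacings split at a rate proportional to length, and this is why explicit formulas are available here. The form of our question is borrowed from the theory of Brownian slow points; see Davis (1983), Greenwood and Perkins (1983), Perkins (1983) and Davis and Perkins (1985). We have not found it raised for the naive estimate or for the spacing covering a point.

**2. Reduction to a splitting process.** The letter $c$ denotes positive constants which may change from line to line. For Section 4 we shall need a second restriction on $F$:

(F2) $f$ is Hölder continuous, of some order, on a neighborhood of $K$.

The uniform variables $U_i=F(X_i)$, $i\le n$, cut $[0,1)$ into intervals, closed on the left and open on the right, which we call *cells*. Let $D_n(u)$ be the length of the cell containing $u$. If $X_{(i-1)}\le x<X_{(i)}$, then $n-i+1=n\bar F_n(x)$. So, for large $n$ and all $x\in K$, the mean value theorem gives

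$$Y_n(x)=nD_n(F(x))\,\frac{\bar F_n(x)}{\bar F(x)}\,\frac{f(x)}{f(x')},\tag{2.1}$$

with $x'$ in the same spacing as $x$. With probability one, $\sup|F_n-F|=O(n^{-1/3})$ and $\sup D_n=O(n^{-1}\log n)$. Hence the two ratios tend to $1$ uniformly on $K$, and do so at a polynomial rate under (F2).

Let $\varepsilon$ be a continuously differentiable function on the line with $|\varepsilon|\le1/2$ and

(E) $\varepsilon(t)=O(t^{-1})$ and $\varepsilon'(t)=O(t^{-2})$ as $t\to\infty$.

We reveal the observations at the points of an independent Poisson process of intensity $(1+\varepsilon(t))e^t$. Let $N(t)$ be the number revealed by time $t$. The *size* of a cell $I$ at time $t$ is $e^t|I|$, and $y_t(u)$ is the size of the cell containing $u$. Sizes grow according to $dy/dt=y$. A cell of size $y$ splits at rate $(1+\varepsilon(t))y$ into cells of sizes $z$ and $y-z$, with $z$ uniform on $(0,y)$. Distinct cells evolve independently.

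LEMMA 2.1. *Let* (F1) *hold.*

(i) *With probability one, $Y_{N(t)}(x)/y_t(F(x))\to1$ uniformly on $K$. Under* (F2) *the ratio is $1+\varepsilon(t)+O(t^{-2})$, uniformly on $K$.*

(ii) *Let $g$ be piecewise continuous, with $|g(y)|\le c(y^2+y^{-1/2})$. Then*

$$e^{-t}\sum g(y)\to|F(K)|\int_0^\infty g(y)e^{-y}\,dy\quad\text{in probability},$$

*where the sum is over the sizes at time $t$ of the cells contained in $F(K)$, or of those meeting $F(K)$.*

(iii) *With probability one, every infinite line of descent in $F(K)$ whose size is eventually bounded, or eventually bounded away from zero, consists of the cells containing some point $u$.*

PROOF. Integration by parts gives $EN(t)=e^t(1+\varepsilon(t)+O(t^{-2}))$. Also $N(t)/EN(t)=1+O(e^{-t/3})$ w.p.1. Thus (i) follows from (2.1). Part (ii) is the law of large numbers for the exponential spacings of a Poisson process.

The intersection of a line of descent can be empty only if its cells eventually have a fixed right endpoint $U_j$. Given $U_j$, $n$ times the length of the cell ending at $U_j$ has an exponential limit law. By the Hewitt–Savage law, its lower and upper limits are $0$ and $\infty$. This proves (iii). □

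Given an interval $C=(a,b)$, which we call a *band*, we start from one or more cells and kill any cell whose size is outside $C$. A cell *survives* if it has living descendants at all later times. It then has a line of descent which stays in $C$.

Functions on $C$ are extended by zero. Define

$$\Delta g(y,z)=g(z)+g(y-z)-g(y),\qquad \hat g(y)=\int_a^yg,$$

$$\Gamma g(y)=\int_0^y\Delta g(y,z)\,dz=2\hat g(y)-yg(y),\qquad \mathcal Lg=yg'+\Gamma g.$$

Suppose that $b=\infty$ or $g(b-)=0$. Then the sum of $g$ over the living cells has drift $\sum(\mathcal Lg+\varepsilon\Gamma g)$. From now on, unmarked sums are over living cells.

**3. The exceptional sets and their dimensions.** In this section $\varepsilon\equiv0$. For $0\le a<b\le\infty$ put

$$S(a,b)=\{x\in K:\ a\le\liminf Y_n(x),\ \limsup Y_n(x)\le b\}.$$

For $-1<s<1$, let $R_s(y)=(y+s-1)^2-(1-s)$. Its larger zero is $a_s=1-s+\sqrt{1-s}$. Define

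$$A_s(y)=\int_1^yz^{s-1}e^z\,dz-\frac{(y+s-1)y^se^y}{R_s(y)},\qquad B_s(y)=\int_1^yz^{s-1}e^z\,dz-\frac{y^se^y}{y+s-1}.$$

Direct calculation gives

$$A_s'=\frac{2(1-s)y^se^y}{R_s^2},\qquad B_s'=\frac{(1-s)y^{s-1}e^y}{(y+s-1)^2},\qquad B_s-A_s=\frac{(1-s)y^se^y}{(y+s-1)R_s}.\tag{3.1}$$

Thus $B_s$ increases from $-\infty$ to $\infty$ on $(1-s,\infty)$. When $a>0$ and $R_s(a)<0$, we define $b_s(a)$ to be the root $b>1-s$ of

$$B_s(b)=A_s(a).\tag{3.2}$$

It is continuous in $(s,a)$ and increasing in $a$, and by (3.1) it exceeds $a$. For $0\le s<1$ it is defined on $(0,a_s)$, and we extend it by continuity to $[0,a_s]$. In particular $b_s(a_s)=\infty$, $a_0=2$ and $b_0(0)=1$.

The following are the *bands of exponent $s$*, each with an associated function $h$:

(a) $(a,b)$ with $b=b_s(a)$, where either $a>0$ and $R_s(a)<0$, or $a=0<s$. Here $h(y)=(y+s-1)(B_s(b)-B_s(y))$.

(b) $(a_s,\infty)$. Here $h(y)=y+s-1$.

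(c) $(0,1)$, for $s=0$. Here $h(y)=1-y$.

LEMMA 3.1. *On a band of exponent $s$ we have $h>0$ and $\mathcal Lh=sh$. If $b<\infty$, then $h$ has a simple zero at $b$. If $a>0$, then $h(a+)>0$. If $a=0<s$, then $h(y)\sim y^s/s$ as $y\to0$. Moreover, $b_{s'}(a)<b_s(a)$ whenever $0\le s'<s<1$ and $0\le a<a_s$.*

PROOF. Cases (b) and (c) are immediate. In case (a), (3.1) and (3.2) give $2\hat h=R_s\,(B_s(b)-A_s)$, the singularities being removable. Using (3.1) again,

$$\mathcal Lh-sh=(B_s(b)-B_s(y))\,[\,y+R_s(y)-(y+s)(y+s-1)\,]=0.$$

For $1-s<y<b$, positivity follows from the monotonicity of $B_s$, and at $y=1-s$ we have $h=y^se^y$. For $y<1-s$ it follows from $B_s(y)>A_s(y)\ge B_s(b)$. The behavior at the endpoints is read from the formula for $h$.

The equation $\mathcal Lh=sh$ implies, for any differentiable $g$ which is integrable near $a$,

$$\frac d{dy}\left[y^{-s}e^{-y}(\hat hg-h\hat g)\right]=y^{-s-1}e^{-y}\,\hat h\,(\mathcal Lg-sg).\tag{3.3}$$

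Suppose that $b_{s'}(a)\ge b=b_s(a)$, and let $g$ be the function associated with $(a,b_{s'}(a))$. Integrate (3.3) over $(a,b)$. The left side gives $b^{-s}e^{-b}\hat h(b)g(b)\ge0$, while the right side is negative. This contradiction proves the last assertion. □

THEOREM 3.2. *Let* (F1) *hold. With probability one the following is true for all $0\le a<b\le\infty$ and $0\le s<1$ simultaneously. The set $S(a,b)$ is nonempty and has Hausdorff dimension at least $s$ if and only if*

$$a\le a_s\quad\text{and}\quad b\ge b_s(a).\tag{3.4}$$

PROOF. Since $F$ is bi-Lipschitz on $K$, Lemma 2.1(i) allows us to work with $y_t(u)$, $u\in F(K)$. Call a band *rational* if its exponent $s$ is rational and its left endpoint is rational or equal to $a_s$. There are countably many such bands. For a band of exponent $s$, the process

$$M_t=e^{-st}\sum h(y)$$

is a nonnegative local martingale, and so has a finite limit. We may assume that this holds for all rational bands and all integer starting times.

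*Necessity.* Suppose that (3.4) fails. Consider first the case $s=a=0$, in which $b<1$. For the band $(0,1)$, $M_t=\sum(1-y)$ jumps by exactly $1$ whenever a living cell splits. Since $M_t$ converges, there are only finitely many such splits, and every cell is eventually killed. Hence $S(0,b)$ is empty.

In all other cases, continuity provides a rational band $(a',b')$ of exponent $s'<s$ with the following properties: $a'<a$ or $a'=a=0$; $b'>b$ or $b'=\infty$; and $s'>0$ if $s>0$. For $x\in S(a,b)$, the size $y_t=y_t(F(x))$ stays in this band from some integer time $m$ onwards.

If $s=0$, then $h(y_t)$ is also bounded away from zero. Thus $M_t\ge ce^{-s't}\to\infty$, which is impossible.

If $s>0$, we may enlarge $m$ so that $h(y_t)\ge y_t^{s'}/m$ for $t\ge m$. For a given $m$, the points $F(x)$ with these properties are covered by cells $I$ of time $t$ with $\sum|I|^{s'}\le mM_t$. Hence $\dim S(a,b)\le s'<s$.

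*Sufficiency for $s>0$.* Take a band of exponent $s>0$ with $0<a<b<\infty$. Start from one cell of size $y$ and measure time from the start; this only rescales lengths. Let $Z_t$ be the number of living cells. It is dominated by a Yule process of rate $b$. If $y>b/e$, then $Z_1>0$ requires a split before size $b$ is reached. The size at the first split is $y$ plus a standard exponential variable, so this has probability at most $b-y$. Therefore

$$EZ_1\le c(b-y)\le ch(y).\tag{3.5}$$

Since $EM_t\le h(y)$, it follows that $EZ_t\le ce^{st}$. The jumps of $M_t$ are $O(e^{-st})$ and occur at rate at most $bZ_t$. Its quadratic variation therefore has expectation at most $c\int_0^\infty e^{-st}dt$. Thus $EM_\infty=h(y)$ and $EM_\infty^2\le c$, so that $P(M_\infty>0)\ge ch(y)^2$.

For a cell $I$ living at an integer time $k$, let $\nu(I)$ be the limit of the part of $M_t$ due to its descendants. This defines a measure of mass $M_\infty$ on the infinite living lines of descent. By Lemma 2.1(iii) these may be identified with points. The Markov property gives

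$$E\sum\nu(I)^2\le ce^{-2sk}EZ_k\le ce^{-sk}.$$

For $0<s'<s$, the total mass of the cells with $\nu(I)>e^{-s'k}$ thus has expectation at most $ce^{-(s-s')k}$, which is summable. Hence, on $\{M_\infty>0\}$, there are a $k_0$ and a set of lines of positive mass whose cells satisfy $\nu(I)\le e^{-s'k}$ for all $k\ge k_0$. A set of diameter at most $ae^{-k}$ meets at most two living cells of time $k$. By the mass distribution principle, the points which stay in the band form a set of dimension at least $s'$, and hence at least $s$.

By Lemma 2.1(ii), the number of cells in $F(K)$ with size in a fixed compact subinterval of the band tends to infinity in probability. They evolve independently. Thus, with probability one, $\dim S(a,b)\ge s$ for all rational bands of the kind considered.

Now let $(a,b)$ be any pair satisfying (3.4), and let $s'\in(0,s)$ be rational. Then $a<a_{s'}$ and, by Lemma 3.1, $b_{s'}(a)<b$. So $(a,b)$ contains a rational band of exponent $s'$ with positive finite endpoints. Let $s'\uparrow s$.

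*Sufficiency for $s=0$.* We may suppose that $0\le a\le2$ and $b=b_0(a)$. By continuity there are rational bands $C_j$, with positive exponents and positive finite endpoints, whose endpoints tend to $a$ and $b$. We may suppose that any two of them intersect. Call a cell *$j$-good* if, started at its birth, it survives in $C_j$.

We claim that w.p.1 every $j$-good cell has a $(j+1)$-good proper descendant which is reached without leaving $C_j$. Let $\Omega'$ be the event that a given cell has such a descendant. Let $b^*$ be the right endpoint of $C_j$, and fix $y_1<y_2$ in $C_j\cap C_{j+1}$.

A living cell of size $y$ splits at a size in $(\max(y,y_2),b^*)$ with probability at least $c(b^*-y)$. Given this, its left child has size in $[y_1,y_2]$ and is $(j+1)$-good with probability at least $c$. Let $\Sigma_k=\sum(b^*-y)$, summed over the living descendants $k$ time units after the birth of the given cell. Conditionally on the past at that time, $\Omega'$ has probability at least $1-e^{-c\Sigma_k}$. By (3.5), survival has conditional probability at most $c\Sigma_k$.

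On the event of survival, Lévy's zero-one law therefore gives $\liminf\Sigma_k>0$. A second application of that law shows that $\Omega'$ occurs. Since there are only countably many cells and pairs of rational bands, the claim holds for all of them at once.

By the preceding part, $F(K)$ contains a $1$-good cell. Repeated use of the claim produces a line of descent which stays successively in $C_1,C_2,\dots$. The limit points of its size lie in $[a,b]$. Since $(a,b)\ne(0,\infty)$, Lemma 2.1(iii) gives a point of $S(a,b)$. □

PROOF OF THEOREM 1.1. Take $s=0$ in Theorem 3.2. Then $S(0,b)\ne\emptyset$ if and only if $b\ge1$, and $S(a,\infty)\ne\emptyset$ if and only if $a\le2$. This is (i). Put

$$\rho=\min_{0<a<2}\,b_0(a)/a.\tag{3.6}$$

The ratio is continuous, exceeds $1$, and tends to infinity at both ends, so the minimum exists and $\rho>1$. If $\liminf Y_n(x)=a\le2$, then $\limsup Y_n(x)\ge b_0(a)$. Together with (i), this gives the inequality in (ii) and excludes every limit. Equality holds on $S(a,b_0(a))$ for a minimizing $a$. Finally, solving $a_s=a$ gives

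$$\dim S(a,\infty)=\tfrac12\left(1+\sqrt{1+4a}\right)-a,\qquad0\le a\le2,$$

and (iii) is the case $a=1$. □

**4. Integral tests and longest runs at the extreme values.** We now restore the function $\varepsilon$ and study two bands of exponent zero, each with auxiliary weights $V$ and $W$.

*Case I:* $C=(0,1)$, $h(y)=1-y$, and $V(y)=W(y)=y^{-1/4}$.

*Case II:* $C=(2,\infty)$, $h(y)=y-1$, $V(y)=y$, and $W(y)=1$.

In both cases $\hat h(y)=y|y-2|/2$, and $\Delta h$ is bounded for $y\in C$. Put

$$\langle\psi\rangle=\frac{\int_C\psi(y)|y-2|e^{-y}dy}{\int_Ch(y)|y-2|e^{-y}dy},\qquad q(y)=\frac12\int_0^y(\Delta h)^2dz,$$

and let $\mu=\langle\Gamma h\rangle$ and $\kappa=\langle q\rangle$.

In Case I, $\Gamma h=y$ and $q=y/2$. In Case II, $\Gamma h=-y$, while $2q=\frac23(y-2)^3+(4-y)(y-1)^2$ for $y\le4$ and $2q=y+\frac43$ for $y\ge4$. Integration gives

$$\mu=\frac1{e-1},\quad\kappa=\frac1{2(e-1)}\quad\text{(I)};\qquad\qquad\mu=-\frac43,\quad\kappa=\frac{20}{3e^2}\quad\text{(II)}.\tag{4.1}$$

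LEMMA 4.1. *Let $\psi$ be continuous on $C$, with $|\psi|\le cV$. There is a continuously differentiable $g=\mathcal G\psi$ such that $\mathcal Lg=\psi-\langle\psi\rangle h$ and $|g|\le c\min(h,1)W$. In Case* I *we also have $-\mathcal GV\ge h(V-c)$, and $|\mathcal G\psi|\le ch\log(e/y)$ for bounded $\psi$.*

PROOF. Define

$$\Psi(y)=\frac12\int_a^y(\psi-\langle\psi\rangle h)(z)\,|z-2|e^{-z}dz,\qquad\chi(y)=-\int_y^b\frac{e^z\Psi(z)}{\hat h(z)^2}\,dz,$$

and let $g=(\chi\hat h)'=\chi h+\chi'\hat h$. Note that $\Psi(b)=0$.

In Case II, $\Psi=O((y-2)^2)$ near $2$ and $\Psi=O(y^2e^{-y})$ at infinity. Hence $\chi'=O(y^{-2})$, and $g$ is bounded.

In Case I, $\Psi=O(1-y)$ near $1$, so $g=O(h)$ there. Near $0$ we have $\hat h\sim y$ and $\Psi=O(y^{3/4})$, so $g=O(y^{-1/4})$. If $\psi$ is bounded, then $\Psi=O(y)$ and $g=O(\log(1/y))$. If $\psi=V$, then $\Psi\sim\frac43y^{3/4}$ and $g\sim-4y^{-1/4}$.

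In both cases $\hat g=\chi\hat h$, so that $e^{-y}(\hat hg-h\hat g)=\Psi$. The equation for $g$ now follows from (3.3) with $s=0$. □

Let $p(t,T;y)$ be the probability that a cell of size $y$ at time $t$ has a living descendant at time $T$. Put

$$J(t,T)=\int_t^T\exp\Big(-\mu\int_t^v\varepsilon\Big)\,dv.$$

The next lemma is an estimate of Kolmogorov's type in a varying environment. Compare Kendall (1948) for birth and death processes, and Harris, Horton, Kyprianou and Wang (2022) for time-homogeneous branching Markov processes. The proof uses the method of perturbed test functions; see Kushner (1984).

LEMMA 4.2. *Let* (E) *hold. In both cases:*

(i) *$J(t,T)\,p(t,T;y)\le ch(y)W(y)$ for all large $t$, all $T\ge t+2$ and all $y\in C$.*

(ii) *$\kappa J(t,T)\,p(t,T;y)\to h(y)$ as $t\to\infty$ and $T-t\to\infty$, uniformly on compact subsets of $C$.*

PROOF. For fixed $L$ we have $J(t,t+L)\to L$ as $t\to\infty$. Also

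$$\exp\Big(-\mu\int_t^T\varepsilon\Big)\le1+cJ(t,T)/t,$$

as is seen by writing the left side as the integral of its derivative in $T$. So, in the limit in (ii), $J(t,T)\to\infty$, this exponential is $o(J(t,T))$, and $J(t,T+L)\sim J(t,T)$. Likewise $J(t,T+1)\le cJ(t,T)$ for large $t$ and $T\ge t+1$.

*The test functions.* Let $g_1=-\mathcal G\Gamma h$, $g_2=\mathcal Gq$, $g_3=-\mathcal GV$ and $m=\langle V\rangle$. Fix $0<\delta<\kappa/(2m)$. We take $\alpha_0>0$ small, depending on $\delta$, and then $t$ large. For each choice of sign, let $\alpha(v)$, $t\le v\le T$, solve

$$\alpha'=\kappa\alpha^2-\mu\varepsilon\alpha\mp m\gamma\alpha,\qquad\gamma=\delta\alpha+v^{-3/2},\qquad\alpha(T)=\alpha_0.\tag{4.2}$$

Equivalently,

$$(1/\alpha)'=-(\kappa\mp m\delta)+(\mu\varepsilon\pm mv^{-3/2})/\alpha.$$

This derivative is negative when $\alpha=\alpha_0$, so $0<\alpha\le\alpha_0$ throughout. Solving the linear equation, and using the integrability of $v^{-3/2}$, we obtain

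$$1/\alpha(t)\ge cJ(t,T),\qquad1/\alpha(t)\sim(\kappa\mp m\delta)J(t,T),\tag{4.3}$$

the second relation holding in the limit in (ii). Define

$$w_\pm(v,y)=\alpha\,(h+\varepsilon g_1+\alpha g_2\pm\gamma g_3),\qquad\eta=\alpha+1/v.$$

Then $\eta$ is small and $c\eta^{3/2}\le\gamma\le c\eta$. We have

$$|w_\pm-\alpha h|\le c\alpha\eta\min(h,1)W,\qquad w_+\ge\tfrac12\alpha h(1+\gamma W),\qquad w_-\le2\alpha h.\tag{4.4}$$

The first inequality comes from Lemma 4.1, and in Case II it implies the other two. In Case I they follow from $g_3\ge h(V-c)$ and

$$|\varepsilon g_1+\alpha g_2|\le c\eta h\log(e/y)\le ch(\eta^{1/4}+\eta^{7/4}V).$$

The quantities $\varepsilon'$, $\alpha'$ and $\gamma'$ are $O(\eta^2)$, and $\alpha'=O(\alpha\eta)$. Lemma 4.1 therefore gives

$$\partial_vw_\pm=\alpha'h+O(\alpha\eta^2V),\qquad\varepsilon\Gamma w_\pm=\alpha\varepsilon\Gamma h+O(\alpha\eta^2V),$$

$$\mathcal Lw_\pm=\alpha\,[\,\varepsilon(\mu h-\Gamma h)+\alpha(q-\kappa h)\pm\gamma(mh-V)\,].$$

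Adding these and using (4.2), we find

$$\partial_vw_\pm+\mathcal Lw_\pm+\varepsilon\Gamma w_\pm-\alpha^2q=\mp\alpha\gamma V+O(\alpha\eta^2V).\tag{4.5}$$

*The drift.* Let $w$ be either $w_+$ or $\max(w_-,0)$. The process $\Pi_v=\exp(-\sum w(v,y))$ takes values in $[0,1]$. Its drift is $-\Pi_v\sum\mathcal Nw$, where

$$\mathcal Nw=\partial_vw+y\,\partial_yw+(1+\varepsilon)\int_0^y(1-e^{-\Delta w})\,dz.$$

For either choice, $|w-\alpha h|\le c\alpha\eta W$. Since $W^3$ is integrable near zero, it follows that

$$\frac12\int_0^y(\Delta w)^2dz=\alpha^2q+O(\alpha^2\eta V),\qquad\int_0^y|\Delta w|^3dz=O(\alpha^3V).\tag{4.6}$$

For $w=w_+$, use $1-e^{-d}\le d-d^2/2+|d|^3/6$, which is valid for all real $d$. By (4.5) and (4.6), $\mathcal Nw\le-\alpha V(\gamma-c\eta^2)\le0$.

For $w=\max(w_-,0)$, (4.4) shows that $\Delta w\ge-1$. We may thus use $1-e^{-d}\ge d-d^2/2-c|d|^3$. Where $w_->0$ we have $\Gamma w\ge\Gamma w_-$, and so $\mathcal Nw\ge\alpha V(\gamma-c\eta^2)\ge0$. Where $w_-\le0$ we have $\Delta w\ge0$, and the derivative of $w$ along the growth of a cell vanishes at almost all such times. Hence $\mathcal Nw\ge0$ there as well.

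So $\Pi$ is a submartingale in the first instance and a supermartingale in the second. Since $\Pi_T=1$ when no cell is living, we obtain

$$E(1-\Pi_T)\le w_+(t,y)\quad\text{for }w=w_+,\qquad\quad p(t,T;y)\ge1-e^{-w_-(t,y)}.\tag{4.7}$$

*Conclusion.* In the limit in (ii), $\eta(t)\to0$, so $w_\pm(t,y)\sim\alpha(t)h(y)$ uniformly on compact sets. The second part of (4.7) and (4.3) give $\liminf Jp\ge h/(\kappa+m\delta)$.

For the upper bounds take $w=w_+$. We have $p(T,T+1;y)\le ch(y)$, trivially in Case II and as in (3.5) in Case I. By (4.4), the conditional probability at time $T$ of survival to $T+1$ is at most

$$\min\Big(1,c\sum h\Big)\le c(1-\Pi_T).$$

Thus $p(t,T+1;y)\le cw_+(t,y)$. With one fixed choice of $\delta$ and $\alpha_0$, this proves (i).

Now let $\delta$ be arbitrary. By (4.4), $w_+(T,y)\ge\frac12\delta\alpha_0^2hW$. By (i), we can therefore fix $L$ so that $p(T,T+L;y)\le\delta w_+(T,y)$ for all $y$ and all large $T$. Concavity gives

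$$\min(1,\delta d)\le\frac{1-e^{-d}}{1-e^{-1/\delta}},\qquad d\ge0.$$

Applying this with $d=\sum w_+(T,y)$ and using (4.7), we get $p(t,T+L;y)\le w_+(t,y)/(1-e^{-1/\delta})$. Hence

$$\limsup Jp\le\frac h{(\kappa-m\delta)(1-e^{-1/\delta})}.$$

Letting $\delta\to0$ proves (ii). □

THEOREM 4.3. *Let* (F1) *and* (F2) *hold. Let $\varphi$ be continuously differentiable on $[1,\infty)$, with $\varphi(t)=O(t^{-1})$ and $\varphi'(t)=O(t^{-2})$, and put $\Phi(t)=\int_1^t\varphi$.*

(i) *The probability that some $x\in K$ satisfies*

$$r_n(x)\ge(1-\varphi(\log n))\,r(x)\quad\text{for all large }n$$

*is one or zero according as $\int_1^\infty e^{-\Phi(t)/(e-1)}dt$ converges or diverges.*

(ii) *The probability that some $x\in K$ satisfies*

$$r_n(x)\le\tfrac12(1+\varphi(\log n))\,r(x)\quad\text{for all large }n$$

*is one or zero according as $\int_1^\infty e^{-4\Phi(t)/3}dt$ converges or diverges.*

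PROOF. For (i) use Case I, with $\varepsilon=\varphi\pm t^{-3/2}$ for large $t$. For (ii) use Case II, with $\varepsilon=-\varphi\mp t^{-3/2}$ for large $t$. With probability one, $\varphi(\log N(t))=\varphi(t)+O(t^{-2})$. By Lemma 2.1(i), the following then holds for all large $t$ and all $x\in K$. With the upper signs, the stated inequality at $n=N(t)$ implies $y_t(F(x))\in C$. With the lower signs, it is implied by $y_t(F(x))\in C$. For either choice, (4.1) shows that $J(t,\infty)$ is finite exactly when the stated integral converges.

Suppose that the integral diverges, and take the upper signs. Lemma 4.2(i) gives $p(t,\infty;y)=0$ for all large $t$. So no cell present at a large integer time survives, and there is no such $x$.

Suppose that it converges, and take the lower signs. By (E), $J(t,\infty)\le ct^{c}$. Lemma 4.2(ii) then gives $p(t,\infty;y)\ge ct^{-c}$ on a fixed compact subinterval of $C$. By Lemma 2.1(ii), the number of cells in $F(K)$ with size in that subinterval is of order $e^t$. With probability tending to one, one of them survives, and Lemma 2.1(iii) supplies the required $x$. □

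Taking $\varphi=0$ shows that, with probability one, every $x\in K$ has $r_n(x)<r(x)$ infinitely often and $r_n(x)>r(x)/2$ infinitely often. For $\varphi(t)=c/t$, exceptional points exist in (i) exactly when $c>e-1$, and in (ii) exactly when $c>3/4$.

It remains to see how long these events can be delayed. Let $L_n^{(1)}$ be the largest $N\ge n$ for which some $x\in K$ satisfies $r_k(x)\ge r(x)$ for all $n\le k\le N$. Define $L_n^{(2)}$ in the same way with $r_k(x)\le r(x)/2$. Set either variable equal to $n$ if there is no such $N$.

THEOREM 4.4. *Let* (F1) *and* (F2) *hold, and let $\lambda_1=2(1-e^{-1})$ and $\lambda_2=3/10$. Then, for $i=1,2$ and $z>0$,*

$$P\{\log L_n^{(i)}\le nz\}\to\exp\{-\lambda_i\,P(X_1\in K)/z\}.$$

PROOF. Use Case I for $i=1$ and Case II for $i=2$, with the two choices of $\varepsilon$ in the preceding proof for $\varphi=0$. For both choices, $J(t,T)\sim T-t$ as $t\to\infty$.

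Put $t_\pm=\log n\pm1/\log n$ and $T_\pm=nz\pm1$. With probability tending to one,

$$N(t_-)<n<N(t_+),\qquad N(T_-)<e^{nz}<N(T_+).$$

Thus, apart from events of vanishing probability, we have two implications. With the upper signs, $L_n^{(i)}>e^{nz}$ implies that some cell meeting $F(K)$ at time $t_+$ has a living descendant at $T_-$. With the lower signs, $L_n^{(i)}>e^{nz}$ follows if some cell contained in $F(K)$ at time $t_-$ has a living descendant at $T_+$.

Given the initial cells, each of these survival events has probability $1-\prod(1-p)$, where $p$ runs over their survival probabilities. Here $e^{t_\pm}\sim n$ and $J\sim nz$. Apply Lemma 4.2(ii) on compact subsets of $C$ and Lemma 4.2(i) outside them. Lemma 2.1(ii) then gives, in probability,

$$\sum p\to\frac{|F(K)|}{\kappa z}\int_Ch(y)e^{-y}dy,\qquad\sum p^2\to0.$$

The integral equals $e^{-1}$ in Case I and $2e^{-2}$ in Case II. By (4.1), its ratio to $\kappa$ is $\lambda_i$. Since $|F(K)|=P(X_1\in K)$, bounded convergence completes the proof. □
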